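# A Short Convergence Proof for Linear-Convex Incentives in Hierarchical MPC with a Strongly Convex Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an elementary proof of the convergence theorem of Thirugnanam and Sreenath for incentive selection in hierarchical model predictive control (MPC). In their setting, a leader steers one follower, whose cost is closed, proper, and strongly convex, to a feasible target input. The incentive is built from a continuously differentiable, cone-convex map that takes incomparable values at distinct inputs. It is updated by a majorization-minimization step with bounded regularization weights. The original proof establishes regularity of a dual function and then invokes a convergence theorem for gradient methods. We use one strong convexity inequality and compare each update with the addition of a fixed surcharge. The argument gives every conclusion of the theorem without assuming that the incentives stay bounded or that an optimal incentive exists. The same inequality gives the robust feasibility theorem for multiple followers whose costs differ by bounded linear terms.

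**Index Terms:** Model predictive control, incentive Stackelberg games, majorization-minimization, convex analysis.

## I. Introduction

A hierarchical controller often cannot dictate the inputs of its subsystems, but it can set the prices to which they respond. Thirugnanam and Sreenath [1] model this as a game between a bilevel MPC (BiMPC) and a lower-level MPC (LoMPC) with a private, strongly convex cost. The BiMPC selects a target input, queries the LoMPC, and adjusts an incentive after each response. Their central result [1, Thm. 3] states that, under an incentive controllability assumption, the responses converge to the target whenever the incentives remain bounded.

We prove this result by taking limits of the responses instead of the incentives. Strong convexity keeps the responses bounded. Moreover, admissible incentives form a convex cone, so the same surcharge can be added to any of them. Comparing the update with such a surcharge gives a bound on the progress of each step in which the current incentive does not appear.

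### A. Related Work

*1) Incentive Stackelberg Games:* Incentive controllability is discussed in [2], and hierarchical MPC is treated as a Stackelberg game in [3]. Other update laws for unknown follower costs have been proposed recently [4]. The model, iteration, and theorems considered here come from [1], which contains the only earlier proof of the convergence theorem that we know of. Our Lem. 1 occurs as an intermediate line in the proof of [1, Lem. 2], and we reprove it in full.

*2) Dual Ascent Methods:* Bounding the primal error by a dual gap is standard for strongly convex problems; see [5, Lem. 2.2] and [6, Thm. 3.2]. The analysis in [5] treats affine conic constraints, while [6] allows nonlinear constraints under a Slater condition. Both study projected gradient methods with scalar step sizes, whereas the metric in [1] changes with the response. The closest counterpart of our surcharge comparison is [5, Lem. 2.5], which bounds conic infeasibility by the length of a projected gradient step.

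Primal convergence without bounded multipliers is also a classical idea. Tseng and Bertsekas [7] prove it for dual coordinate ascent with linear constraints. Augmented Lagrangian and Uzawa methods for degenerate problems are studied in [8], [9].

*3) Majorization-Minimization:* Passing to the limit in a surrogate inequality is the usual way to show that limit points are stationary; see Razaviyayn, Hong, and Luo [10, Thm. 1]. We borrow this pattern. Applying it directly to the incentives would require a convergent subsequence of incentives and a surrogate that is continuous in its anchor point. Our comparison avoids both requirements.

### B. Contributions

(a) We prove all three conclusions of [1, Thm. 3] from a single inequality. The proof uses no differentiability of the dual function, no continuity of the response map, and no outside convergence theorem.

(b) We remove three hypotheses: boundedness of the incentives, existence of an optimal incentive, and subdifferentiability of the cost on its whole domain. We retain Assumptions 1 and 2 below, a feasible target, and bounded positive regularization weights. Under these hypotheses, the squared errors are also summable.

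(c) We derive the other main result of that paper, the robust BiMPC formulation for costs that differ by bounded linear terms [1, Thm. 4], from the same inequality.

### C. Paper Structure

Sec. II recalls three textbook facts and describes the iteration. Sec. III proves the convergence theorem, Sec. IV treats multiple LoMPCs, and Sec. V concludes. The Appendix proves the summability estimate, which is not needed elsewhere.

### D. Notations

The spaces $\mathbb R^n$ and $\mathbb R^r$ carry arbitrary inner products, which determine all norms and transposes. We write $D\phi$ for a derivative, $\partial g$ for a subdifferential, and $\operatorname{dom} g$ for the set where $g$ is finite. A superscript $(k)$ marks the $k$-th iterate.

## II. Background and Problem Formulation

### A. Convex Analysis

*1) Strong Convexity:* A proper function $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is $m$-strongly convex, with $m>0$, if $g-\frac m2\|\cdot\|^2$ is convex. In that case, for every $v\in\partial g(w)$ and every $z$,

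$$g(z)\ge g(w)+\langle v,z-w\rangle+\tfrac m2\|z-w\|^2. \tag{1}$$

If $g$ is also closed, it has exactly one minimizer.

*2) Dual Cones:* For a closed convex cone $\mathcal K\subset\mathbb R^r$, we write $a\preceq_{\mathcal K}b$ when $b-a\in\mathcal K$. The dual cone $\mathcal K^*=\{\eta:\langle\eta,a\rangle\ge0\ \forall a\in\mathcal K\}$ is a closed convex cone, so it is closed under addition. By [11, Thm. 14.1],

$$a\preceq_{\mathcal K}b\iff\langle\eta,b-a\rangle\ge0\quad\forall\eta\in\mathcal K^*. \tag{2}$$

*3) Convex Vector Functions:* A map $\phi:\mathbb R^n\to\mathbb R^r$ is $\mathcal K$-convex if it satisfies the convexity inequality with respect to $\preceq_{\mathcal K}$. Then $\langle\lambda,\phi(\cdot)\rangle$ is convex for each $\lambda\in\mathcal K^*$. For differentiable $\phi$, this gives

$$\langle\lambda,\phi(z)\rangle\ge\langle\lambda,\phi(w)\rangle+\langle D\phi(w)^\top\lambda,z-w\rangle\quad\forall z,w. \tag{3}$$

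### B. Hierarchical MPC Formulation

Fix the initial state and the upper-level input. Let $w\in\mathbb R^n$ be the input sequence of the LoMPC, and let $g(w)$ be its cost, set to $\infty$ when a constraint is violated.

**Assumption 1.** (Cost and incentive) *The function $g$ is closed, proper, and $m$-strongly convex. The map $\phi:\mathbb R^n\to\mathbb R^r$ is continuously differentiable and $\mathcal K$-convex for a closed convex cone $\mathcal K$.*

For an incentive $\lambda\in\mathcal K^*$, the LoMPC has cost and unique response

$$g(w;\lambda):=g(w)+\langle\lambda,\phi(w)\rangle,\qquad w(\lambda):=\operatorname{argmin}_w\, g(w;\lambda).$$

The BiMPC has a target $w^*\in\operatorname{dom}g$. An incentive $\lambda\in\mathcal K^*$ is *optimal* if $w(\lambda)=w^*$.

**Assumption 2.** (Incomparability) *For all $w^1,w^2\in\mathbb R^n$, if $\phi(w^1)\preceq_{\mathcal K}\phi(w^2)$, then $w^1=w^2$.*

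Assumption 1 is contained in [1, Assumption 1 and Def. 3], and Assumption 2 is the first half of [1, Assumption 3]. In the electric vehicle example of [1], $\mathcal K$ is the nonnegative orthant and $\phi(w)$ is a positive multiple of $(w,\ w_{\max}\mathbf 1-w,\ w\odot w)$, where $\odot$ is the entrywise product. The first two blocks give Assumption 2.

### C. Iterative Method

For an increment $d\in\mathbb R^r$ and an input $w$, let

$$q(d,w):=\langle d,\phi(w^*)-\phi(w)\rangle+\tfrac1{2m}\|D\phi(w)^\top d\|^2. \tag{4}$$

In this notation, the dual function of [1] and its quadratic model at $\bar\lambda$ are

$$\begin{aligned}
\tilde g^*(\lambda)&:=g(w(\lambda);\lambda)-\langle\lambda,\phi(w^*)\rangle,\\
\tilde g^*(\lambda;\bar\lambda)&:=\tilde g^*(\bar\lambda)-q(\lambda-\bar\lambda,w(\bar\lambda)).
\end{aligned} \tag{5}$$

Starting from $\lambda^{(0)}\in\mathcal K^*$, with weights $\epsilon^{(k)}>0$, the iteration is

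$$\begin{aligned}
w^{(k)}&=w(\lambda^{(k)}),\\
\lambda^{(k+1)}&=\operatorname{argmin}_{\lambda\in\mathcal K^*}\big(\epsilon^{(k)}\|\lambda-\lambda^{(k)}\|^2-\tilde g^*(\lambda;\lambda^{(k)})\big).
\end{aligned} \tag{6}$$

Equivalently, the increment $d^{(k)}:=\lambda^{(k+1)}-\lambda^{(k)}$ minimizes the strongly convex quadratic $q(d,w^{(k)})+\epsilon^{(k)}\|d\|^2$ subject to $\lambda^{(k)}+d\in\mathcal K^*$.

## III. Linear-Convex Incentives

In this section, we first bound the LoMPC cost after a change of incentive. We then deduce the convergence theorem from that bound.

**Lemma 1.** (Change of incentive) *Let Assumption 1 hold, let $\lambda,\bar\lambda\in\mathcal K^*$, and put $\bar w=w(\bar\lambda)$. For all $z\in\mathbb R^n$,*

$$g(z;\lambda)\ge g(\bar w;\lambda)+\langle D\phi(\bar w)^\top(\lambda-\bar\lambda),z-\bar w\rangle+\tfrac m2\|z-\bar w\|^2. \tag{7}$$

*Proof.* For $z\in\operatorname{dom}g$ and $t\in(0,1]$, put $z_t=\bar w+t(z-\bar w)$. Minimality of $\bar w$ and convexity of $g$ give

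$$0\le\frac{g(z_t;\bar\lambda)-g(\bar w;\bar\lambda)}t\le g(z)-g(\bar w)+\Big\langle\bar\lambda,\frac{\phi(z_t)-\phi(\bar w)}t\Big\rangle.$$

Letting $t\downarrow0$ shows that $v=-D\phi(\bar w)^\top\bar\lambda$ belongs to $\partial g(\bar w)$. Adding (1) and (3) at $w=\bar w$ gives (7). ∎

The next statement is [1, Thm. 3] without the three hypotheses listed in Sec. I-B.

**Theorem 1.** (Convergence of the responses) *Let Assumptions 1 and 2 hold, let $w^*\in\operatorname{dom}g$, and let $0<\epsilon^{(k)}\le\bar\epsilon<\infty$ for all $k$. For any $\lambda^{(0)}\in\mathcal K^*$, the following hold.*

*(i) The iterates (6) satisfy $\lim_{k\to\infty}w^{(k)}=w^*$.*

*(ii) For every $k$,*

$$\begin{aligned}
\tilde g^*(\lambda^{(k)})-\tilde g^*(\lambda^{(k+1)})\le{}&-\tilde g^*(\lambda^{(k+1)};\lambda^{(k)})+\tilde g^*(\lambda^{(k)};\lambda^{(k)})\\
&+\epsilon^{(k)}\|\lambda^{(k+1)}-\lambda^{(k)}\|^2\ \le\ 0.
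\end{aligned}$$

*(iii) If $\lambda^*$ is an optimal incentive, then so is every $\lambda\in\mathcal K^*$ with $D\phi(w^*)^\top(\lambda-\lambda^*)=0$.*

*Proof.* Let $R_k$ be the amount that the LoMPC would lose by choosing the target instead of its response:

$$R_k:=g(w^*;\lambda^{(k)})-g(w^{(k)};\lambda^{(k)})=g(w^*)-\tilde g^*(\lambda^{(k)}).$$

This is finite because $w^*\in\operatorname{dom}g$. Taking $\lambda=\bar\lambda=\lambda^{(k)}$ and $z=w^*$ in (7) gives

$$R_k\ge\tfrac m2\|w^{(k)}-w^*\|^2. \tag{8}$$

*Decrease.* Take $\bar\lambda=\lambda^{(k)}$, $\lambda=\lambda^{(k+1)}$, and $z=w^{(k+1)}$ in (7). Since $\langle a,h\rangle+\frac m2\|h\|^2\ge-\frac1{2m}\|a\|^2$ for all $a,h$, we obtain

$$g(w^{(k+1)};\lambda^{(k+1)})\ge g(w^{(k)};\lambda^{(k)})+\langle d^{(k)},\phi(w^{(k)})\rangle-\tfrac1{2m}\|D\phi(w^{(k)})^\top d^{(k)}\|^2.$$

Subtracting this from $g(w^*;\lambda^{(k+1)})=g(w^*;\lambda^{(k)})+\langle d^{(k)},\phi(w^*)\rangle$ gives $R_{k+1}-R_k\le q(d^{(k)},w^{(k)})$.

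Every surcharge $\eta\in\mathcal K^*$ is a feasible increment, because $\lambda^{(k)}+\eta\in\mathcal K^*$. Minimality of $d^{(k)}$ therefore yields

$$\begin{aligned}
R_{k+1}-R_k&\le q(d^{(k)},w^{(k)})+\epsilon^{(k)}\|d^{(k)}\|^2\\
&\le q(\eta,w^{(k)})+\bar\epsilon\|\eta\|^2\qquad\forall\eta\in\mathcal K^*.
\end{aligned} \tag{9}$$

By (5), the case $\eta=0$ is exactly (ii).

*Convergence.* By (ii) and (8), $R_k$ is nonincreasing and nonnegative. Hence $R_{k+1}-R_k\to0$, and (8) shows that $\{w^{(k)}\}$ is bounded. Let $\bar w$ be any limit point of $\{w^{(k)}\}$, and fix $\eta\in\mathcal K^*$ and $t>0$. Apply (9) to $t\eta$ and pass to the limit along a subsequence converging to $\bar w$. Since $\phi$ and $D\phi$ are continuous,

$$0\le t\,\langle\eta,\phi(w^*)-\phi(\bar w)\rangle+t^2\Big(\tfrac1{2m}\|D\phi(\bar w)^\top\eta\|^2+\bar\epsilon\|\eta\|^2\Big).$$

Dividing by $t$ and letting $t\downarrow0$ gives $\langle\eta,\phi(w^*)-\phi(\bar w)\rangle\ge0$ for every $\eta\in\mathcal K^*$. Thus $\phi(\bar w)\preceq_{\mathcal K}\phi(w^*)$ by (2), and $\bar w=w^*$ by Assumption 2. A bounded sequence with a single limit point converges, which proves (i).

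*Other optimal incentives.* Take $\bar\lambda=\lambda^*$ in (7), so that $\bar w=w^*$. The inner product vanishes, leaving $g(z;\lambda)\ge g(w^*;\lambda)+\frac m2\|z-w^*\|^2$ for all $z$. Hence $w(\lambda)=w^*$, which proves (iii). ∎

Tab. I compares the ingredients of the two proofs.

**Table I: Ingredients of the convergence proof**

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Quadratic bound from strong convexity | Lem. 2 | Proved from Lem. 1 |
| Differentiability of the dual (Danskin's theorem) | Lem. 1 | Not used |
| Local boundedness and continuity of $w(\cdot)$ | Lem. 1 | Not used |
| Lipschitz dual gradient on compact sets | Lem. 2 | Not used |
| Convergence theorem for gradient methods | Cited | Not used |
| Bounded incentives | Assumed | Not needed |
| Existence of an optimal incentive | Assumed | Not needed |
| Subdifferentiability on all of $\operatorname{dom}g$ | Assumed | Not needed |

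**Remark 1.** (Unbounded incentives) Thm. 1 covers cases outside the hypotheses of [1]. Take $n=r=1$, $\mathcal K=\{0\}$, $\phi(w)=w$, and $w^*=0$. Let $g(w)=w^2/2-2\sqrt w$, with domain $[0,\infty)$. Every response is positive and satisfies $\lambda=w(\lambda)^{-1/2}-w(\lambda)$, so no optimal incentive exists. Thm. 1 still gives $w^{(k)}\to0$, and consequently $\lambda^{(k)}\to\infty$.

Choosing the surcharge in (9) according to the current error gives a quantitative version of (i).

**Proposition 1.** (Summable squared errors) *Under the hypotheses of Thm. 1, let $R_0=g(w^*)-\tilde g^*(\lambda^{(0)})$ and*

$$\sigma:=\min_{\|h\|=1}\ \max_{\eta\in\mathcal K^*,\,\|\eta\|\le1}\langle\eta,D\phi(w^*)h\rangle,\qquad C:=\bar\epsilon+\max_{\|w-w^*\|^2\le2R_0/m}\frac{\|D\phi(w)\|^2}{2m}.$$

*Then $\sigma>0$ and $\sum_{k\ge0}\|w^{(k)}-w^*\|^2\le4CR_0/\sigma^2$.*

*Proof.* See the Appendix. ∎

In particular, the error exceeds a tolerance $\delta>0$ in at most $4CR_0/(\sigma\delta)^2$ iterations.

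In summary, (8) confines the responses to a ball, and (9) rules out every limit point except the target. We next apply Lem. 1 to a population of LoMPCs.

## IV. Multiple Lower-level MPCs

We keep the initial state fixed and restore the upper-level input $u$. Suppose that $M$ LoMPCs receive a common incentive $\lambda\in\mathcal K^*$ and respond with

$$w^i(u,\lambda)=\operatorname{argmin}_w\big(g_u(w)+\langle\lambda,\phi(w)\rangle+\langle\theta^i(u),w\rangle\big),\qquad i=1,\dots,M.$$

The BiMPC has cost $f(u,w)$, where $w$ is the average response, and its constraints are encoded in $\operatorname{dom}f$. The pair $(u,\lambda)$, together with its responses, is *feasible for the incentive BiMPC* if $\big(u,\frac1M\sum_iw^i(u,\lambda)\big)\in\operatorname{dom}f$. Given a bound $\bar\theta$, the robust BiMPC of [1] minimizes $f(u,\hat w)$ subject to

$$\hat w\in\operatorname{dom}g_u,\qquad(u,\hat w+e)\in\operatorname{dom}f\ \text{ whenever }\|e\|\le\bar\theta/m. \tag{10}$$

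The following statement contains [1, Thm. 4]. Its proof is the standard perturbation estimate for strongly convex minimizers.

**Theorem 2.** (Robust feasibility) *Let $(u^*,\hat w^*)$ satisfy (10), as any optimal solution of the robust BiMPC does. Suppose that $g=g_{u^*}$ and $\phi$ satisfy Assumption 1, and that $\|\theta^i(u^*)\|\le\bar\theta$ for all $i$. Let $\lambda^*\in\mathcal K^*$ satisfy $-D\phi(\hat w^*)^\top\lambda^*\in\partial g(\hat w^*)$, and put $w^{i*}=w^i(u^*,\lambda^*)$. Then*

$$\Big\|\hat w^*-\frac1M\sum_{i=1}^Mw^{i*}\Big\|\le\bar\theta/m,$$

*and $(u^*,\lambda^*)$, with these responses, is feasible for the incentive BiMPC.*

*Proof.* Write $\theta^i=\theta^i(u^*)$. Adding (1) and (3) at $w=\hat w^*$, with the given subgradient, yields

$$g(w^{i*};\lambda^*)\ge g(\hat w^*;\lambda^*)+\tfrac m2\|w^{i*}-\hat w^*\|^2.$$

Lem. 1 for the cost $g+\langle\theta^i,\cdot\rangle$, with $\lambda=\bar\lambda=\lambda^*$ and $z=\hat w^*$, yields

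$$g(\hat w^*;\lambda^*)+\langle\theta^i,\hat w^*-w^{i*}\rangle\ge g(w^{i*};\lambda^*)+\tfrac m2\|w^{i*}-\hat w^*\|^2.$$

The sum of these inequalities is $m\|\hat w^*-w^{i*}\|^2\le\langle\theta^i,\hat w^*-w^{i*}\rangle$. By the Cauchy–Schwarz inequality, each $w^{i*}$ lies in the closed ball of radius $\bar\theta/m$ about $\hat w^*$. So does their average, and feasibility follows from (10). ∎

Like [1, Thm. 3], Thm. 1 concerns the responses of a single LoMPC. We make no claim about running (6) on averaged responses.

## V. Conclusions

In this paper, we derived the convergence theorem and the robust feasibility theorem of [1] from one strong convexity inequality. The main step was to compare the incentive update with a fixed element of the dual cone, which is a feasible increment at every iteration. This replaces the regularity analysis of the dual function. Under Assumptions 1 and 2 and with bounded positive regularization weights, the responses of a single LoMPC converge to any feasible target, whether or not the incentives stay bounded.

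## Appendix: Proof of Prop. 1

The inner maximum in the definition of $\sigma$ is nonnegative and Lipschitz in $h$, so the minimum is attained. Suppose that $\sigma=0$. Then some unit vector $h$ satisfies $\langle\eta,D\phi(w^*)h\rangle\le0$ for all $\eta\in\mathcal K^*$. By (3), $\langle\eta,\phi(w^*-h)-\phi(w^*)\rangle\ge0$ for all such $\eta$. By (2), $\phi(w^*)\preceq_{\mathcal K}\phi(w^*-h)$, contradicting Assumption 2. Hence $\sigma>0$.

Fix $k$ and put $e_k=\|w^{(k)}-w^*\|$. By (3) and the definition of $\sigma$, there is $\eta\in\mathcal K^*$ with $\|\eta\|\le1$ such that

$$\langle\eta,\phi(w^{(k)})-\phi(w^*)\rangle\ge\langle\eta,D\phi(w^*)(w^{(k)}-w^*)\rangle\ge\sigma e_k.$$

By (8) and monotonicity of $R_k$, we have $e_k^2\le2R_0/m$. Applying (9) to $t\eta$ with $t=\sigma e_k/(2C)$ therefore gives

$$R_{k+1}-R_k\le-t\sigma e_k+Ct^2=-\frac{\sigma^2e_k^2}{4C}.$$

Summing over $k$ and using $R_k\ge0$ completes the proof. ∎

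## References

[1] A. Thirugnanam and K. Sreenath, "Dynamic incentive selection for hierarchical convex model predictive control," arXiv:2502.04642, 2025.

[2] Y.-C. Ho, P. B. Luh, and G. J. Olsder, "A control-theoretic view on incentives," *Automatica*, vol. 18, no. 2, 1982.

[3] Y. Mintz, J. A. Cabrera, J. R. Pedrasa, and A. Aswani, "Control synthesis for bilevel linear model predictive control," in *Proc. American Control Conference*, 2018.

[4] G. Vasileiou, L. Zhang, and S. Zhang, "Incentive design without hypergradients: A social-gradient method," arXiv:2604.11346, 2026.

[5] I. Necoara and A. Patrascu, "Iteration complexity analysis of dual first order methods for conic convex programming," arXiv:1409.1462, 2014.

[6] J. Lu and M. Johansson, "Convergence analysis of approximate primal solutions in dual first-order methods," arXiv:1502.06368, 2015.

[7] P. Tseng and D. P. Bertsekas, "Relaxation methods for problems with strictly convex costs and linear constraints," *Mathematics of Operations Research*, vol. 16, no. 3, 1991.

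[8] R. Andrews, J. Carpentier, and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms," arXiv:2506.22428, 2025.

[9] "Essential multiplier methods for degenerate convex constraint representations," preprint, arXiv:2612.42148.

[10] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," arXiv:1209.2385, 2012.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
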